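# The Limits of Equity Promotion in Online Resource Allocation under Scarcity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equity-promotion model of Xu and Xu (2022) with homogeneous groups. Let $b$ be the minimum serving capacity, and let $\sigma$ be the largest fraction of any group's expected arrivals that the benchmark LP must serve. Non-adaptive sampling achieves a competitive ratio of $g(\sigma,b)=\mathbb E[\min(\mathrm{Pois}(b/\sigma),b)]/b$ against the clairvoyant optimum. We determine how much of the loss $1-g(\sigma,b)$ an arbitrary online policy can avoid when supply is scarce.

When $\sigma$ is bounded away from $1$ and $b/\sigma$ is large, the avoidable fraction is $\Theta(\sigma\ln^2(e/\sigma)/b)$, which vanishes as $b/\sigma$ grows. As $\sigma\to0$, it is $(\frac12+o(1))\,\sigma\ln^2(1/\sigma)/b$, uniformly in $b$. The hardness result comes from a grid of supply agents, and a new adaptive policy matches it.

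## 1 Introduction

A public agency that distributes vaccines or emergency aid often faces many more requesters than it can serve. It wants every demographic group to receive a preset share, and it must answer each request on arrival. Xu and Xu (2022) formalized this task and proposed LP-based sampling policies. For homogeneous groups, their guarantee improves as supply becomes scarcer. Their hardness example, however, has supply equal to demand, and so it does not limit what is possible under scarcity.

There appears to be room for improvement. A sampling policy tries one supply agent and gives up if that agent is exhausted, even when others still have stock. We show that under scarcity, removing this restriction recovers only a vanishing fraction of the worst-case loss. We first recall the model.

**Graph.** A bipartite graph $(I,J,E)$ joins supply agents $i\in I$, with integer capacities $b_i\ge1$, to demand types $j\in J$. Groups are *homogeneous*: each type is one group.

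**Arrival process of demand agents.** Type $j$ arrives on $[0,1]$ as an independent Poisson process of known rate $\lambda_j>0$. Each arrival is immediately rejected or irrevocably assigned to a neighbor with a unit left. Let $\lambda=\sum_j\lambda_j$.

**Equity metric.** Type $j$ has a target $\mu_j\in(0,1)$, with $\sum_j\mu_j\ge1$. A policy that serves $X_j$ agents of type $j$ has absolute-serving ratio $\min_j\mathbb E[X_j]/(\lambda\mu_j)$, which is to be maximized.

**Other related works.** Scarcity-dependent sampling is due to Ma, Xu, and Xu (2020), who treat the targets $\mu_j=\lambda_j/\lambda$. They and Xu and Xu (2022) prove an upper bound of $\sqrt3-1$ on a balanced market.

Without a scarcity assumption, online stochastic matching is now well understood. The optimal unweighted ratio is $1-e^{1-e}$ (Chierichetti et al. 2025; Dütting, Feldman, and Molina 2026). With weights on arriving agents, which are the dual variables of the equity objective, it lies between $0.7004$ and $0.7014$ (Feldman and Molina 2026; see also Huang, Shu, and Yan 2022; Afshinmehr and Ashuri 2026). Those hardness results cannot apply under strong scarcity, where sampling already does better.

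Barrientos, Freund, and Saban (2025) give sharp imbalance-dependent ratios in a related model with an LP benchmark. Against an LP, one supply agent and one type suffice to make sampling optimal. The clairvoyant suffers the same loss on that instance, so it says nothing about the cost of deciding online. We know of no earlier hardness result against the clairvoyant in the scarce regime studied here.

### 1.1 Preliminaries and main contributions

**Competitive ratio.** Let OPT be the value of an optimal clairvoyant policy, which sees all arrivals in advance. Let $s^*$, assumed positive, be the value of the benchmark LP
$$\max\ s\quad\text{s.t.}\quad s\lambda\mu_j\le\sum_i x_{ij}\le\lambda_j,\qquad x_i:=\sum_jx_{ij}\le b_i,\qquad x\ge0,$$
where $x$ is supported on $E$. Put
$$b=\min_i b_i,\qquad \kappa=\min_j\frac{\lambda_j}{\lambda\mu_j},\qquad \sigma=\frac{s^*}{\kappa}.$$
Xu and Xu (2022) show that $\mathrm{OPT}\le s^*\le\kappa\le1$, that $g$ is increasing in $b$, and that their policy SAMP-S has ratio $\kappa\, g(s^*,b)$.

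Let $\mathrm{CR}(\kappa,\sigma,b)$ be the infimum, over instances with these parameters, of the best online value divided by OPT. Define $\delta$ and $\varepsilon$ by
$$\delta=1-g(\sigma,b),\qquad 1-\mathrm{CR}(\kappa,\sigma,b)=(1-\varepsilon)\,\delta .$$
By Lemma 2 below, $\varepsilon\in[0,1]$. It is the fraction of the sampling loss that the best online policy avoids.

**The scarce regime.** Fix $\sigma_0<1$ and write $a=b/\sigma$. The *scarce regime* is $\sigma\le\sigma_0$ and $a\to\infty$. It covers both $\sigma\to0$ with arbitrary $b$, and $b\to\infty$ with fixed $\sigma$. Asymptotic notation in this regime is uniform over instances and may depend on $\sigma_0$.

Let $D_w=(b-\mathrm{Pois}(w))^+$, $P(w)=\Pr[D_w>0]$, and $U(w)=\mathbb E[D_w]$. Lemma 1 and Theorem 3 are proved in the appendix.

**Lemma 1.**

- **(P1)** For $c\ge0$, $P(w+c)\ge e^{-c}P(w)$ and $U(w+c)\ge e^{-c}U(w)$.
- **(P2)** For integers $r\ge0$, $\mathbb E[(D_w-r)^+]\le \Pr[D_w>r]\,U(w)/P(w)$. If $w>b$, then given $D_w>0$, the variable $D_w-1$ is stochastically dominated by the geometric law $(1-b/w)(b/w)^k$, $k\ge0$. Hence $(1-b/w)U(w)\le P(w)\le U(w)$.
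- **(P3)** For $w\ge b$, $P(w)\le\exp(-(w-b)^2/(2w))$.
- **(P4)** In the scarce regime, $1-g(\sigma,b')\le(1-\Omega(1))\delta$ for all integers $b'>b$.

Call $x\ge0$ *$\sigma$-feasible* if $\sum_ix_{ij}\le\sigma\lambda_j$ and $x_i\le b_i$ for all $i,j$. The policy $\mathrm{SAMP}(x)$ sends an arrival of type $j$ to $i$ with probability $y_{ij}=x_{ij}/(\sigma\lambda_j)$, and serves it if $i$ has a unit left. The next lemma is the analysis of Ma, Xu, and Xu (2020), with $\sigma$ in place of $s^*$.

**Lemma 2.** *For $\sigma$-feasible $x$, $\mathrm{SAMP}(x)$ uses edge $(i,j)$ exactly $R_i(x_i)\,x_{ij}$ times in expectation, where $R_i(w)=\mathbb E[\min(\mathrm{Pois}(w/\sigma),b_i)]/w$ is nonincreasing in $w$. Consequently,*
$$\mathrm{CR}(\kappa,\sigma,b)\ge g(\sigma,b)\ge\kappa\, g(s^*,b).$$

*Proof.* The agents sent to $i$ form a Poisson process of rate $x_i/\sigma$, and each independently has type $j$ with probability $x_{ij}/x_i$. This gives the formula. Concavity of $w\mapsto\mathbb E[\min(\mathrm{Pois}(w),b_i)]$ gives both the monotonicity and the last inequality.

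Scale down an optimal LP solution, type by type, until $\sum_ix_{ij}=s^*\lambda\mu_j\le\sigma\lambda_j$. It is then $\sigma$-feasible, and $R_i(x_i)\ge R_i(b_i)=g(\sigma,b_i)\ge g(\sigma,b)$. ∎

**Main contributions.** First, we show that no online policy improves the leading term of the loss $\delta$ in the scarce regime.

**Theorem 1.** *For every $\sigma_0<1$ there is a constant $C$ such that, for all $\kappa\in(0,1]$, $\sigma\in(0,\sigma_0]$, and $b\ge1$,*
$$\varepsilon\le C\,\frac{\sigma\ln^2(e/\sigma)}{b}.$$
*As $\sigma\to0$, uniformly in $\kappa$ and $b$, we have $\varepsilon\le(\frac12+o(1))\,\sigma\ln^2(1/\sigma)/b$.*

Second, we give a policy that attains the remaining gain.

**Theorem 2.** *For every $\sigma_0<1$ there are $c,a_0>0$ such that, for all $\kappa\in(0,1]$, $\sigma\in(0,\sigma_0]$, and $b\ge1$ with $b/\sigma\ge a_0$,*
$$\varepsilon\ge c\,\frac{\sigma\ln^2(e/\sigma)}{b}.$$
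*As $\sigma\to0$, uniformly in $\kappa$ and $b$, we have $\varepsilon\ge(\frac12-o(1))\,\sigma\ln^2(1/\sigma)/b$.*

**Remarks.** Together, the two theorems give, as $\sigma\to0$,
$$1-\mathrm{CR}(\kappa,\sigma,b)=\big(1-g(\sigma,b)\big)\left(1-\Big(\frac12+o(1)\Big)\frac{\sigma\ln^2(1/\sigma)}{b}\right).$$
For $\kappa=1$, the loss of SAMP-S itself is optimal up to a factor $1+o(1)$ throughout the scarce regime. For $\kappa<1$, the only first-order improvement is the one in Lemma 2.

The loss is exponentially small in this regime, and the theorems concern its relative size. For moderate scarcity and $b=1$, we also give an explicit bound, which tends to $\sqrt3-1$ as $\sigma\to1$.

**Theorem 3.** *Let $\kappa\in(0,1]$ and $\sigma\in(0,1)$, and let $v\in(0,1)$ solve $v=1-e^{-v/\sigma}$. Then $\rho=\mathrm{CR}(\kappa,\sigma,1)$ satisfies*
$$(1-\rho)\,v^2\ge(1-v)\,(e^{-\rho v}-1+\rho v).$$
*In particular, $1-\rho\ge\frac14e^{-1/\sigma}$. Also, $\rho<0.931$ at $\sigma=1/2$ and $\rho<0.979$ at $\sigma=1/3$.*

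## 2 A hard instance for all online policies

Call a graph with arrival rates and all capacities equal to $b$ a *market*. We first show that targets can be added to a market so as to realize any prescribed parameters.

**Lemma 3.** *Let $\sigma<1$. Suppose a market has a $\sigma$-feasible $x$ with $\sum_ix_{ij}=\sigma\lambda_j$ for all $j$. Suppose also that a clairvoyant policy serves at least $\sigma'\lambda_j$ agents of every type in expectation, where $0<\sigma'\le\sigma$. Then, for every $\rho<\mathrm{CR}(\kappa,\sigma,b)$, some online policy serves at least $\rho\sigma'\lambda_j$ agents of every type in expectation.*

*Proof.* Add an isolated edge between a supply agent of capacity $B\ge b$ and a new type $0$. Put $d_j=\lambda_j/\kappa$ for the old types, and
$$d_0=\frac{B}{\kappa\sigma},\qquad \lambda_0=d_0+\sum_{j\ne0}(d_j-\lambda_j).$$
The $d_j$ sum to the new total rate $\lambda$, so $\mu_j=d_j/\lambda$ are valid targets. Since $\lambda_0\ge d_0$, the new instance has parameter $\kappa$.

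The new edge forces $s^*\le\kappa\sigma$. The solution $x$, together with flow $B$ on the new edge, attains this value. So the parameters are exactly $(\kappa,\sigma,b)$.

As $\lambda_0\ge B/\sigma$, we have $\mathrm{OPT}\ge\kappa\sigma' g(\sigma,B)$, and $g(\sigma,B)\to1$ as $B\to\infty$. For large $B$, some online policy therefore has value at least $\rho\kappa\sigma'$. Run it on the market, simulating type $0$ internally. ∎

We now construct a market in which the clairvoyant uses almost all capacity, although each requester has few neighbors that risk being left with stock.

**Example 1.** Let $I=[1]\times[2]\times\cdots\times[L]$, with all capacities equal to $b$. An *$\ell$-line* is a set of $\ell$ supply agents that agree in every coordinate except the $\ell$th. Each $\ell$-line is the neighborhood of one demand type, whose rate $c_\ell$ is chosen below. Types of rate zero are omitted. The $1$-lines are single agents, and we call their types *private*.

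The clairvoyant works in rounds $\ell=1,\dots,L$. In round $\ell$, each $\ell$-line visits its supply agents in an independent uniformly random order. It fills each of them as far as possible with its remaining arrivals.

Let $D_i^\ell$ be the capacity left at $i$ after round $\ell$, with $D_i^0=b$. The *$\ell$-block* of $i$ consists of the agents that agree with $i$ in coordinates $\ell+1,\dots,L$. By induction, $D_i^\ell$ is determined by the arrivals and orders of the $k$-lines, $k\le\ell$, inside that block.

The agents on an $\ell$-line lie in different $(\ell-1)$-blocks. Their leftovers before round $\ell$ are therefore independent, as in the iterated product codes of Elias (1954). By symmetry, the law of $D_i^\ell$ depends on neither $i$ nor $L$. Write $u_\ell=\mathbb E[D_i^\ell]$ and $p_\ell=\Pr[D_i^\ell>0]$.

We choose the rates recursively. Let $W_\ell$ be the total leftover on an $\ell$-line before round $\ell$. Let $c_\ell\ge0$ be the largest root of
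$$F_\ell(c):=\mathbb E[\min(W_\ell,\mathrm{Pois}(c))]=\sigma c.$$
Then the clairvoyant serves exactly a $\sigma$ fraction of every type in expectation. Since $F_\ell$ is bounded, $F_\ell(c)<\sigma c$ for all $c>c_\ell$. Thus
$$\frac{c_\ell}{\ell}=\frac{u_{\ell-1}-u_\ell}{\sigma},\qquad \Pr[W_\ell>\mathrm{Pois}(c_\ell)]=F_\ell'(c_\ell)\le\sigma.\tag{1}$$
In the first round, $p_1=P(c_1)$, $u_1=U(c_1)$, and $b-U(c_1)=\sigma c_1$. Hence $c_1\le a$ and $u_1\ge U(a)=b\delta$.

The next lemma shows that long lines carry little demand. Its $1/\ell$ tail resembles the degree law $1/(k(k-1))$ used by Chierichetti et al. (2025) for balanced markets.

**Lemma 4.** *For every $\ell\ge1$, we have $\dfrac{u_\ell}{u_1}\le\dfrac{p_\ell}{p_1}\le\dfrac{\sigma}{(1-\sigma)\,\ell p_1}$.*

*Proof.* Fix an $\ell$-line and its order. Let $K$ be the first position at which the cumulative leftover exceeds the line's number of arrivals. By (1), $K$ exists with probability at most $\sigma$. Agents before $K$ end the round full, and all agents do so if $K$ does not exist.

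The event $\{K=k\}$ is independent of the leftovers at later positions. Counting the agents that are not full after the round gives
$$\ell p_\ell\le\sigma\big(1+(\ell-1)p_{\ell-1}\big).$$
Induction yields $\ell p_\ell\le\sigma/(1-\sigma)$.

For the first inequality, let $Z^k$ be the number of arrivals of the $k$-line through $i$ that remain when it visits $i$. Then
$$D_i^\ell=(D_i^1-Z^2-\dots-Z^\ell)^+.$$
For $k\ge2$, $Z^k$ is determined by that line's arrivals and order, and by $(k-1)$-blocks that do not contain $i$. So $(Z^2,\dots,Z^\ell)$ is independent of $D_i^1$. Conditioning on it and applying (P2) gives $u_\ell\le p_\ell u_1/p_1$. ∎

An online policy must guess which agents will be short of private arrivals. Let $N_i(t)$ count the private arrivals of $i$ by time $t$, and let
$$M_i(t)=\Pr[N_i(1)<b\mid N_i(t)].$$
We show that good guesses are available only near the end of the horizon. Define the increasing function $h(m)=\min(1,m)\,(|\ln m|+3)$.

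**Lemma 5.** *Suppose $c_1>b$, and let $\gamma=(\sqrt{c_1}-\sqrt b)^2$. For any set $S$ of $\ell$ supply agents,*
$$\int_0^1\mathbb E\Big[\max_{i\in S}M_i(t)\Big]dt\le\frac{h(\ell p_1)}{\gamma}.$$

*Proof.* Fix $i$, and put $\tau=1-t$ and $z=\sqrt{b/c_1}<1$. For an independent $Q\sim\mathrm{Pois}(c_1\tau)$,
$$\mathbb E[M_i(t)^2]=\Pr[N_i(1)<b,\ N_i(t)+Q<b].$$
Condition on $N_i(1)=b-d$, where $d\ge1$. Then $Q'=N_i(1)-N_i(t)$ is $\mathrm{Bin}(b-d,\tau)$, and the second event is $Q\le d-1+Q'$. By Markov's inequality, its probability is at most
$$\mathbb E[z^{Q-Q'-(d-1)}]\le z^{-(d-1)}e^{-c_1\tau(1-z)+b\tau(1/z-1)}=z^{-(d-1)}e^{-\gamma\tau}.$$
By (P2), the mean of $z^{-(d-1)}$ given $N_i(1)<b$ is at most $\sum_{k\ge0}(1-z^2)z^k=1+z\le2$. Hence $\mathbb E[M_i(t)^2]\le2p_1e^{-\gamma\tau}$, while $\mathbb E[M_i(t)]=p_1$.

Let $m=\ell p_1$. Bounding the maximum by the sum, and also by the Euclidean norm, gives
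$$\mathbb E\Big[\max_{i\in S}M_i(t)\Big]\le\min\big\{1,\ m,\ \sqrt{2m}\,e^{-\gamma\tau/2}\big\}.$$
The integral of the right side over $\tau\ge0$ is $\min(1,m)(|\ln m|+2+\ln2)/\gamma$. ∎

*Proof of the main Theorem 1.* Since $\varepsilon\le1$ and $\sigma\ln^2(e/\sigma)/b\ge1/a$, bounded values of $a$ are covered by enlarging $C$. So we work in the scarce regime.

For fixed $\eta\in(0,1-\sigma_0)$, (P3) gives $U((1-\eta)a)=o(b)$. Thus eventually $F_1((1-\eta)a)>\sigma(1-\eta)a$, and $c_1>(1-\eta)a$. It follows that
$$c_1=(1-o(1))a>b,\qquad \sigma\gamma=(1-o(1))\,b(1-\sqrt\sigma)^2,\qquad p_1=e^{-\Omega(a)}=o(\sigma).\tag{2}$$

Consider any online policy on Example 1. Let $Y_i$ be the number of non-private arrivals that it assigns to $i$. The unused capacity of $i$ is at least
$$(b-N_i(1))^+-Y_i\,\mathbf 1[N_i(1)<b].$$
Future arrivals are independent of the policy's history. An assignment to $i$ at time $t$ therefore contributes $M_i(t)$ to the subtracted term in conditional expectation.

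There are $|I|/\ell$ lines of length $\ell$, and for $\ell\ge2$ their arrivals are independent of the processes $N_i$. By Lemma 5 and (1), the expected unused capacity per supply agent is at least
$$u_1-\frac1{\sigma\gamma}\sum_{\ell\ge2}(u_{\ell-1}-u_\ell)\,h(\ell p_1)=u_1\Big(1-\frac{\mathbb E[h(\Lambda p_1)]}{\sigma\gamma}\Big).\tag{3}$$
Here $\Lambda\ge2$ is an integer variable with $\Pr[\Lambda>\ell]=u_\ell/u_1$. It is finite by Lemma 4.

Let $V$ be uniform on $(0,1)$ and put $\zeta=p_1+\sigma/(1-\sigma)$. By Lemma 4, $(\Lambda-1)p_1$ is stochastically dominated by $\sigma/((1-\sigma)V)$. So $\Lambda p_1$ is dominated by $\zeta/V$, and
$$\mathbb E[h(\Lambda p_1)]\le\Psi(\zeta):=\int_0^1h(\zeta/v)\,dv=\begin{cases}\zeta\big(\tfrac12\ln^2\zeta+3|\ln\zeta|+4\big),&\zeta\le1,\\ \ln\zeta+4,&\zeta>1.\end{cases}$$

The clairvoyant serves $b-u_L$ requesters per supply agent in expectation, and its expected assignments satisfy Lemma 3 with $\sigma'=\sigma$. For each $\rho<\mathrm{CR}(\kappa,\sigma,b)$, that lemma and (3) give
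$$\rho\,(b-u_L)\le b-u_1\Big(1-\frac{\Psi(\zeta)}{\sigma\gamma}\Big).$$
Let $L\to\infty$, so that $u_L\to0$. Since $u_1\ge b\delta$, we conclude that
$$\varepsilon\le\frac{\Psi(\zeta)}{\sigma\gamma},$$
which is trivial if the right side exceeds $1$. By (2), $\zeta=(1+o(1))\sigma/(1-\sigma)$. Substituting this and the value of $\sigma\gamma$ proves both claims. ∎

## 3 An adaptive policy for scarce supply

Throughout this section we work in the scarce regime. Write
$$p=P(a),\qquad u=U(a)=b\delta,\qquad T=\ln(e/\sigma),\qquad \alpha=\frac1{4T},\qquad\beta=\frac1{8T^2}.$$
Call a quantity *negligible* if its absolute value is $e^{-\Omega(a)}$. By Lemma 1, $p$ and $u$ are negligible, and $(1-\sigma)u\le p\le u$. We have $b\le a$, $1/\sigma\le a$, and $T\le\ln(ea)$, so multiplying by fixed powers of these preserves negligibility.

Let $x_{ij}$ be the expected number of times that an optimal clairvoyant uses $(i,j)$. Scale these values down, type by type, until $\sum_ix_{ij}=\mathrm{OPT}\cdot\lambda\mu_j$. Then $x$ is $\sigma$-feasible. Since $i$ cannot serve more agents than arrive, every $i$ with $b_i=b$ also satisfies
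$$\sum_{j\in S}x_{ij}\le b-U\Big(\sum_{j\in S}\lambda_j\Big)\qquad\text{for all }S\subseteq J.\tag{4}$$
These are the natural constraints of Huang and Shu (2021), written for capacity $b$. We assume that $x$ and the expectations defined below are available, and make no claim about running time.

The policy gives rejected agents a second chance at times $t=1-\theta/a$ with $\theta\in[0,T]$. Late second choices were used by Yan (2024) to beat $1-1/e$. Here almost every supply agent is exhausted by then, so a requester can try many neighbors at once with little conflict. With $y_{ij}=x_{ij}/(\sigma\lambda_j)$, define
$$r_{ij}(\theta)=\min\Big\{1,\frac{\beta y_{ij}}{pe^{\theta}}\Big\},\qquad C_i(\theta)=\sum_j\lambda_j(1-y_{ij})\,r_{ij}(\theta).$$

Let $k=8T^3u/a$. Call $i$ *tight* if $b_i=b$ and $x_i\ge b-k$. The next lemma shows that a tight agent has enough additional demand nearby.

**Lemma 6.** *Let $T'=\big(\ln(1/\sigma)-\ln(24T^3)\big)^+$ and $\varphi=\max\{1/(64eT),\ T'^2/2\}$. For large $a$, every tight $i$ satisfies $\int_0^TC_i(\theta)\,d\theta\ge\varphi$.*

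*Proof.* Fix $\theta\in[0,T]$, write $C=C_i(\theta)$, and let $S=\{j:r_{ij}(\theta)=1\}$. We have
$$\sum_{j\in S}\lambda_j=\sum_{j\in S}\lambda_jy_{ij}+\sum_{j\in S}\lambda_j(1-y_{ij})\le a+C.$$
By (4) and (P1), $\sum_{j\in S}x_{ij}\le b-ue^{-C}$.

If $j\notin S$, then $y_{ij}<pe^T/\beta\le1/2$. So $j$ contributes at least $\beta x_{ij}/(2\sigma pe^\theta)$ to $C$, and $\sum_{j\notin S}x_{ij}\le16T^2\sigma e^\theta pC$. Adding the two bounds, and using $x_i\ge b-k$ and $p\le u$, gives
$$e^{-C}\le\frac{8T^3}{a}+16T^2\sigma e^\theta C.\tag{5}$$

For large $a$, the first term on the right is at most $1/4$. Also, $\sigma e^\theta\le e$. Hence either $C\ge\ln2$, or (5) gives $C\ge1/(64eT^2)$. In both cases $C\ge1/(64eT^2)$, and integrating proves the first bound.

Now suppose $T'>0$. If $C\le T$, then (5) and $1/a\le\sigma$ give $e^{-C}\le24T^3\sigma e^\theta$, that is, $C\ge T'-\theta$. This also holds if $C>T$. Integrating over $[0,T']$ proves the second bound. ∎

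The ratio $\varphi/T^2$ is positive, continuous, and at most $1$ for $T\ge1$, and it tends to $1/2$ as $T\to\infty$. It is thus bounded below by an absolute constant. Put
$$\nu=\varphi/a=\Theta(\sigma T^2/b).$$
Then $\nu=o(1)$, and every negligible quantity is $o(\nu)$. Set $\xi_i=\varphi/\int_0^TC_i\le1$ for tight $i$, and $\xi_i=0$ otherwise.

The policy issues *tickets* for supply agents. Agent $i$ is *open* at time $t$ if fewer than $b_i$ tickets were issued for it before $t$. Dummy tickets fix the ticket rates. Feldman and Molina (2026) similarly discard units to control availability.

> **Algorithm 1: Sampling with late offers (OFFER).**
>
> 1. For each $i$, issue dummy tickets as an independent Poisson process of rate $(b_i-x_i)/\sigma$. Each discards one unit of $i$, if any is left.
> 2. When an agent of type $j$ arrives, issue a ticket for $i$ with probability $y_{ij}$, and no ticket with the remaining probability.
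> 3. If the ticket is for an open agent $i$, assign $j$ to $i$ if $i$ has a unit left, and reject $j$ otherwise.
> 4. If Step 3 does not apply, the arrival is *spare*. If its time is $1-\theta/a$ with $\theta\le T$, mark each neighbor $i$ independently with probability $\xi_ir_{ij}(\theta)$. If exactly one marked agent is open and it has a unit left, assign $j$ to it. Reject all other spare arrivals.

The ticket processes are independent Poisson processes of rates $b_i/\sigma$. An agent with a unit left is open, because each of its earlier tickets consumed a unit.

Let $f_{ij}$ be the expected number of Step 4 assignments on $(i,j)$, and let $f_i=\sum_jf_{ij}$.

**Lemma 7.** *If $i$ is not tight, OFFER uses $(i,j)$ exactly $g(\sigma,b_i)\,x_{ij}$ times in expectation. If $i$ is tight, the expected number is*
$$\frac{b-u+G_i-f_i}{b}\,x_{ij}+f_{ij},$$
*where $(1-\beta-o(1))\,p\nu\le G_i\le u$. Moreover, $f_{ij}\le\alpha x_{ij}/2$, and $f_i$ is negligible.*

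*Proof.* A non-tight agent is never marked, so its case follows as in Lemma 2. Fix a tight $i$, and imagine that marks are drawn for every arrival in the final window.

Call an arrival a *candidate* if it marks $i$ and has no ticket for $i$. Call a candidate an *offer* if it is spare and marks no open agent other than $i$. Neither definition refers to the state of $i$. By Poisson splitting, the offers are independent of the tickets for $i$ and of their types. Agent $i$ spends its units on the first $b$ of its tickets and offers.

The number of candidates is Poisson with mean $\xi_i\int_0^TC_i/a=\nu$. Consider a candidate of type $j$ at time $1-\theta/a$. It can fail to be an offer in two ways.

- Its ticket is for an open agent. Since $T/a=o(1)$, this has probability $o(1)$ by (P3), applied with that agent's capacity.
- It marks another open agent. Marked agents have capacity $b$, so each is open with probability $P(a-\theta)\le pe^\theta$. This event has probability at most $\sum_{i'}r_{i'j}(\theta)pe^\theta\le\beta\sum_{i'}y_{i'j}\le\beta$.

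The number $O$ of offers therefore satisfies $\mathbb E[O]\ge(1-\beta-o(1))\nu$. Offers are candidates, so $\mathbb E[O(O-1)]\le\nu^2$. Hence
$$\Pr[O\ge1]\ge\mathbb E[O]-\mathbb E[O(O-1)]\ge(1-\beta-o(1))\nu.$$

Let $N\sim\mathrm{Pois}(a)$ count the tickets for $i$, and define $G_i$ by $\mathbb E[\min(b,N+O)]=b-u+G_i$. By independence, $p\Pr[O\ge1]\le G_i\le u$. Tickets consume $b-u+G_i-f_i$ units in expectation. Each ticket has type $j$ with probability $x_{ij}/b$, independently of whether it consumes a unit. This proves the formula.

Finally, an offer is served only if $i$ is open. Thus $f_i\le\nu pe^T$, which is negligible, and
$$f_{ij}\le\frac1a\int_0^T\lambda_jr_{ij}(\theta)\,pe^\theta\,d\theta\le\frac{\beta T\lambda_jy_{ij}}a=\frac{\alpha x_{ij}}{2b}.\qquad∎$$

OFFER uses more capacity than sampling does, but its late offers displace other requesters. We restore equity by mixing it with a sampling policy that gives less to the edges that received those offers.

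*Proof of the main Theorem 2.* Fix $\omega\in(0,1)$, and set
$$\eta=\omega(1-\alpha)(1-\beta)(1-\sigma)\,\nu,\qquad\rho=1-\delta+\eta\delta.$$
For non-tight $i$, let $x'_{ij}=x_{ij}$. For tight $i$, define $q_i$ and $x'_{ij}$ by
$$(1-\alpha)\frac{b-u+G_i-f_i}{b}+\alpha q_i=\rho,\qquad x'_{ij}=x_{ij}-\frac{(1-\alpha)f_{ij}}{\alpha q_i}.\tag{6}$$
By Lemma 7, $q_i-1$ is negligible, and so $0\le x'_{ij}\le x_{ij}$. Thus $x'$ is $\sigma$-feasible.

Our policy runs OFFER with probability $1-\alpha$ and $\mathrm{SAMP}(x')$ with probability $\alpha$. We claim that, for large $a$, it uses every edge $(i,j)$ at least $\rho x_{ij}$ times in expectation.

**Case 1: $b_i>b$.** Both policies give at least $g(\sigma,b_i)x_{ij}$. This is at least $\rho x_{ij}$ by (P4), since $\eta=o(1)$.

**Case 2: $b_i=b$ and $x_i<b-k$.** OFFER gives $(1-\delta)x_{ij}$. Since $k/\sigma$ is negligible, (P1) gives $U(a-k/\sigma)\le(1+o(\nu))u$. Also, $k\ge2\nu u/\alpha$, because $\varphi\le T^2$. Therefore
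$$R_i(x_i)\ge\frac{b-U(a-k/\sigma)}{b-k}\ge\big(1-\delta-o(\nu\delta)\big)\Big(1+\frac kb\Big)\ge1-\delta+\frac{\nu\delta}{\alpha}.$$
The mixture gives at least $(1-\delta+\nu\delta)x_{ij}\ge\rho x_{ij}$.

**Case 3: $i$ is tight.** By Lemmas 2 and 7 and (6), it suffices to show that $R_i(x_i')\ge q_i$. Equivalently, we need $q_ix'_i\le b-U(x_i'/\sigma)$. From (6) and $x_i\le b$,
$$\alpha q_ix_i'\le\rho b-(1-\alpha)(b-u+G_i)=\alpha(b-u)-\big[(1-\alpha)G_i-\eta u\big].$$
The bracket is $\Omega(\nu u)$, by Lemma 7, $p\ge(1-\sigma)u$, and $\omega<1$. Thus $q_ix_i'\le b-u-\Omega(\nu u)$.

On the other hand, $b-x_i'\le k+2f_i/\alpha$ is negligible. By (P1), $b-U(x'_i/\sigma)\ge b-u-o(\nu u)$. This proves the claim.

Summing over $i$, every type $j$ is served at least $\rho\cdot\mathrm{OPT}\cdot\lambda\mu_j$ times in expectation. Hence $\varepsilon\ge\eta$. Taking $\omega=1/2$ gives the first assertion.

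As $\sigma\to0$, we have $a\to\infty$ uniformly in $b$, as well as $\alpha,\beta\to0$ and $\nu=(\frac12+o(1))\sigma\ln^2(1/\sigma)/b$. Since $\omega<1$ is arbitrary, the second assertion follows. ∎

## 4 Conclusion and future directions

For homogeneous groups in the scarce regime, non-adaptive sampling has the optimal worst-case loss up to a factor $1+o(1)$. We determined the order of the gain from adaptivity, and its leading constant as $\sigma\to0$.

Two questions remain. For fixed $\sigma$, our bounds on $b\varepsilon$ differ by a constant factor: does it converge as $b\to\infty$, and to what? Our constants also deteriorate as $\sigma_0\to1$: how does the gain behave between scarce and balanced markets?

## A Proof of Lemma 1

For (P1), write $\mathrm{Pois}(w+c)$ as a sum of independent variables with means $w$ and $c$. The second is zero with probability $e^{-c}$.

For (P2), observe that for $1\le d\le b$,
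$$\frac{\Pr[D_w=d+1]}{\Pr[D_w=d]}=\frac{b-d}{w}.$$
This ratio decreases in $d$. So the law of $D_w-r$ given $D_w>r$ is dominated, in likelihood ratio, by the law of $D_w$ given $D_w>0$. The ratio is also at most $b/w$, which gives the geometric domination. Taking means proves the stated inequalities.

(P3) is the standard Chernoff bound for the lower tail of a Poisson variable.

For (P4), note that $U''(w)=\Pr[\mathrm{Pois}(w)=b-1]$. Integrating twice from infinity and substituting $w=bz$ gives
$$1-g(\sigma,b)=\int_{1/\sigma}^\infty\Big(z-\frac1\sigma\Big)\frac{b^bz^{b-1}e^{-bz}}{(b-1)!}\,dz.$$
Replacing $b$ by $b+1$ multiplies the integrand by
$$(1+1/b)^{b+1}ze^{-z}\le(1+1/b)^{b+1}\sigma^{-1}e^{-1/\sigma}.$$
If $\sigma\le1/4$, this is at most $16e^{-4}<1$. Otherwise $b>a/4\to\infty$, and it is at most $(1+o(1))\,\sigma_0^{-1}e^{1-1/\sigma_0}$, which is bounded away from $1$. The same estimate applies at every larger capacity. ∎

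## B Proof of Main Theorem 3

We extend the private-and-common example of Ma, Xu, and Xu (2020) to scarce supply. Take $n$ supply agents of unit capacity. Each has a private type of rate $w=v/\sigma$. One common type, adjacent to all agents, has rate $nr$, where $r=(1-v)/\sigma$.

Flows of $v$ on each private edge and $1-v$ on each common edge serve exactly a $\sigma$ fraction of every type. A clairvoyant that serves private types first serves $1-e^{-w}=\sigma w$ of each in expectation. By the law of large numbers, it also serves $(1-o(1))n(1-v)$ common agents as $n\to\infty$. So Lemma 3 applies with $\sigma'\to\sigma$.

Fix $\rho<\mathrm{CR}(\kappa,\sigma,1)$ and take the online policy given by Lemma 3. Let $z(t)\le r$ be its expected rate of common assignments per supply agent. Then $\int_0^1z(t)\,dt\ge\rho\sigma'r$.

In expectation, $nv$ supply agents have a private arrival. A common agent served at time $t$ occupies one of them with conditional probability at least $1-e^{-w(1-t)}$. Counting the private agents served gives
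$$\rho\sigma'w\le v-\int_0^1z(t)\big(1-e^{-w(1-t)}\big)dt\le v-r\int_0^{\rho\sigma'}(1-e^{-w\tau})\,d\tau.$$
The last step holds because the first integral is smallest when common agents are served as late as possible. Letting $n\to\infty$ gives
$$\rho v\le v-\frac{1-v}{v}\,(e^{-\rho v}-1+\rho v).$$
Letting $\rho$ increase to $\mathrm{CR}(\kappa,\sigma,1)$ proves the main inequality.

We have $e^{-x}-1+x\ge x^2/e$ on $[0,1]$, and $1-v=e^{-v/\sigma}\ge e^{-1/\sigma}$. Hence $1-\rho\ge e^{-1/\sigma}\rho^2/e$. If $\rho\ge0.9$, this exceeds $e^{-1/\sigma}/4$. If $\rho<0.9$, then $1-\rho>0.1>e^{-1/\sigma}/4$.

The left side of the main inequality decreases in $\rho$, and the right side increases. It therefore suffices to check that the inequality fails at the two stated values:

| $\sigma$ | $v$ | $\rho$ | left side | right side |
|---|---|---|---|---|
| $1/2$ | $\approx0.79681$ | $0.931$ | $<0.0439$ | $>0.0442$ |
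| $1/3$ | $\approx0.94048$ | $0.979$ | $<0.0186$ | $>0.0189$ |

This completes the proof. ∎
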